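# Counting recursive τ-low Boolean functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive spectral algorithms detect the controlling nodes of a Boolean function by fixing the variables already found and inspecting the Fourier coefficients of order at most τ of what remains. They are designed for *recursive τ-low* functions, of which the unate functions are the standard example. We ask how large this class is. For τ = 1 it consists exactly of the unate functions. In general it has $2^{(h_\tau+o(1))2^k}$ members on $k$ variables, and we show that $1-h_\tau$ lies between $2/\tau$ and $(4+o(1))/\tau$ for τ ≥ 2. In particular $h_2=0$, whereas $h_5\ge 1/3$. Prescribing a fraction $O(1/\tau)$ of the truth table forces recursive τ-lowness, however the rest is filled in. Conversely, a loss of order $1/\tau$ occurs even if one only excludes non-constant restrictions that are correlation immune of order τ.

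## 1 Introduction

Inferring the wiring of a Boolean network amounts to finding the essential variables of each of its functions from samples. Arpe and Reischuk [1] call a function *τ-low* if each essential variable occurs in a non-zero Fourier coefficient of order at most τ. For such a function, the essential variables can be found among $n$ candidates by estimating about $n^\tau$ coefficients.

Schober et al. [2] applied this to regulatory networks. Their KJUNTA algorithm, based on an idea of Mossel et al. [3], fixes the detected variables and calls itself on the restricted functions. They therefore assume that all restrictions are τ-low, and call such functions *recursive τ-low* [2, Section 3.4]. They observe that unate functions have this property for τ = 1 and consider no other examples.

The question studied here is how restrictive this assumption is. Unate functions are scarce: by Kleitman's theorem [4], one on $k$ variables is described by $O(2^k/\sqrt k)$ bits. Does recursive lowness always force such scarcity?

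Let $h_\tau$ be the limiting number of bits per truth table entry needed to describe a recursive τ-low function. The main result is

$$1-\frac2q\;\le\; h_\tau\;\le\; 1-\frac2\tau . \tag{1}$$

The upper bound holds for all τ ≥ 2, and the lower bound for every odd prime power $q\le(\tau+1)/2$. Hence the class is scarce for τ ≤ 2 and is not scarce for τ ≥ 5. By the prime number theorem, the two bounds on $1-h_\tau$ differ asymptotically by a factor of 2.

To our knowledge these classes have not been counted before. The closest results concern unate functions [4,5] and the enumeration of correlation immune functions [6,7]. One obstruction is evident: no restriction may be a parity of τ + 1 variables. If part of a truth table is prescribed and the rest is left free, the prescribed part must therefore meet every subcube of that dimension. This does not explain (1), because Ellis et al. [8] showed that such hitting sets can have density exponentially small in τ. Our upper bound comes from an arithmetic obstruction on much larger subcubes.

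Several known ideas are used. The lower bound reduces binomial sums modulo a prime, as in work on symmetric functions [9,10]. The reduction from counting to partial truth tables is of the kind obtained with containers by Falgas-Ravry et al. [11]; we prove it by revealing random entries, following Montanari [12]. Exact cancellation of Fourier coefficients is obtained by the local limit method of Kuperberg et al. [7]. We also use an integer analogue of the bounded-degree closure of Nie and Wang [13]. The main new step is that, after passing to subcubes, this closure is nearly a union of Hamming layers, although the set being closed need not be.

Section 2 defines the classes and states the counting problem. Section 3.1 treats τ = 1, and Section 3.2 gives the lower bound. The upper bound is proved in 3.3 and 3.4, and is extended to a larger class in 3.5.

## 2 Boolean functions and lowness

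### 2.1 Subcubes and restrictions

Boolean functions are written as $f:\{0,1\}^k\to\{0,1\}$. A *subcube* is obtained by fixing some coordinates; the others are its *directions*. A subcube of dimension $d$, or $d$-cube, is identified with $\{0,1\}^d$. A *restriction* of $f$ is its restriction to a subcube, possibly the whole cube.

The weight $|x|$ is the number of ones in $x$. A *layer* of a subcube consists of its points of a given weight. The density of a set $A$ in a subcube $C$ is $\mu_C(A)=|A\cap C|/|C|$.

Polynomials are real and multilinear, with monomials $x^T=\prod_{j\in T}x_j$. For $P=\sum_S\theta_Sx^S$, the alternating sum of $P$ over a subcube with direction set $T$ is

$$\pm\Big(\theta_T+\sum_{S\supsetneq T}\theta_S\,x^{S\setminus T}\Big), \tag{2}$$

where $x$ is any point of that subcube. The distance from a real number $u$ to the nearest integer is denoted by $\langle u\rangle$.

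### 2.2 Classes of functions

The Fourier coefficients of $f$ are $\hat f(U)=\mathbb E\,[f(x)\prod_{j\in U}(2x_j-1)]$, with $x$ uniformly distributed. The order of $\hat f(U)$ is $|U|$.

**Definition 1.** *A function $f$ is τ-low if every essential variable belongs to a set $U$ with $|U|\le\tau$ and $\hat f(U)\ne0$. It is recursive τ-low if all its restrictions are τ-low.*

Let $\partial_if=f|_{x_i=1}-f|_{x_i=0}$, a function of the remaining variables. Then $f$ is τ-low if and only if, whenever $\partial_if\not\equiv0$, there is a polynomial $P$ with

$$\deg P\le\tau-1\quad\text{and}\quad\sum_y\partial_if(y)P(y)\neq0. \tag{3}$$

A function is *unate* if no $\partial_if$ takes both signs. It is *correlation immune of order τ* if $\hat f(U)=0$ for $1\le|U|\le\tau$.

### 2.3 The counting problem

Let $\mathcal C$ be a class that is closed under restrictions and contains the constants. Let $R(k)$ be the number of its members on $k$ variables. Since $R(k+1)\le R(k)^2$, the sequence $2^{-k}\log_2R(k)$ is non-increasing. Its limit $h(\mathcal C)$ is the *entropy* of the class. The entropy of the recursive τ-low functions is $h_\tau$.

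**Definition 2.** *A template is a map $\{0,1\}^d\to\{0,1,*\}$. Its free set $F$ consists of the points mapped to $*$. It is admissible for $\mathcal C$ if every completion to a Boolean function belongs to $\mathcal C$.*

Restrictions of admissible templates are admissible.

## 3 The size of the recursive classes

### 3.1 Recursive 1-low functions

For τ = 1, nothing is lost by considering only unate functions. The argument is closely related to the description of minimal non-unate functions by Feigelson and Hellerstein [5].

**Theorem 1.** *A Boolean function is recursive 1-low if and only if it is unate.*

*Proof.* Restrictions of unate functions are unate, and they satisfy (3) with $P=1$.

Conversely, suppose that $\partial_if$ takes both signs. Choose $y,z$ at minimal Hamming distance with $\partial_if(y)=1$ and $\partial_if(z)=-1$. Any other point of the smallest subcube containing them is closer to each of them than they are to one another, so $\partial_if$ vanishes there. Add the direction $i$ to this subcube. The resulting restriction depends on $x_i$, but its coefficient at $\{i\}$ is zero. □

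There are $2^{(1+o(1))\binom{k}{\lfloor k/2\rfloor}}$ monotone functions [4], and at most $2^k$ times as many unate ones. Hence $h_1=0$.

### 3.2 A template that forces recursive lowness

**Theorem 2.** *Let $q$ be a power of an odd prime $p$. Every Boolean function with*

$$f(x)=0\ \text{ for }|x|\equiv0 \pmod q,\qquad f(x)=1\ \text{ for }|x|\equiv1\pmod q$$

*is recursive $(2q-1)$-low. Consequently $h_\tau\ge1-2/q$ for $\tau\ge2q-1$.*

*Proof.* Consider a subcube with direction $i$, with $d$ further directions, and with $a$ ones among its fixed coordinates. Let $g:\{0,1\}^d\to\{0,\pm1\}$ be the derivative of the restriction in direction $i$. Then

$$g(y)=1\quad\text{whenever } |y|+a\equiv0\pmod q .$$

If $d\le2q-2$ and $g\not\equiv 0$, then $P=g$ satisfies (3). If $d>2q-2$, write $d=e+uq+(q-1)$ with $0\le e\le q-1$ and $u\ge0$, and put

$$P(y)=\binom{|y|+a+q-1}{q-1}\prod_{j=1}^e(1-y_j).$$

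This is an integer-valued polynomial of degree at most $2q-2$. By Lucas' theorem, the binomial coefficient is 1 modulo $p$ if $q$ divides $|y|+a$, and is 0 modulo $p$ otherwise. Therefore

$$\sum_yg(y)P(y)\equiv\#\{z\in\{0,1\}^{d-e}:\ q\text{ divides }|z|+a\}\pmod p .$$

The right-hand side is a coefficient of $(1+X)^{d-e}$ in the ring $\mathbb F_p[X]/(X^q-1)$. In this ring $(1+X)^q=2$, so

$$(1+X)^{d-e}=2^u(1+X)^{q-1}=2^u\sum_{b=0}^{q-1}(-1)^bX^b .$$

All these coefficients are non-zero, which proves (3). Finally, the unconstrained inputs have density $1-2/q+o(1)$ as $k\to\infty$. □

Thus every Boolean function on many variables can be made recursive τ-low by overwriting a fraction $O(1/\tau)$ of its truth table. The positions and the new values do not depend on the function.

### 3.3 Templates of high entropy classes

In this section, $\mathcal C$ is any class as in Section 2.3, $h=h(\mathcal C)$, and a degree $t\ge1$ is fixed. The first step passes from entropy to templates.

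**Proposition 1.** *For every $d$ there is an admissible template of dimension $d$ whose free set has density at least $h$.*

*Proof.* Let ε be the reciprocal of a large integer, and let $k$ be large in terms of $d$ and ε. Choose $f$ uniformly among the members of $\mathcal C$ on $k$ variables. Write $H(v\mid S)$ for the conditional entropy of $f(v)$ given the values of $f$ on $S$.

Let $S_\alpha$ contain each point of the cube independently with probability α. With $v$ uniform, put

$$e(\alpha)=\mathbb E\,H(v\mid S_\alpha\setminus\{v\}).$$

This function is non-increasing and takes values in $[0,1]$. Reveal the points in the order of independent uniform labels from $[0,1]$. The chain rule gives

$$\int_0^1e(\alpha)\,d\alpha=2^{-k}\log_2R(k)\ge h,$$

and hence $e(\alpha)\ge h-\alpha$. By the pigeonhole principle, some $\alpha\le\varepsilon$ satisfies $e(\alpha)-e(\alpha+\varepsilon^3)\le\varepsilon^2$. Put $S=S_\alpha$.

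Let $C$ be a uniform $d$-cube through $v$. We claim that, as $k\to\infty$,

$$\mathbb E\,H(v\mid (S\cup C)\setminus\{v\})\ge e(\alpha+\varepsilon^3)-o(1). \tag{4}$$

To see this, take $\lfloor k/d\rfloor$ random $d$-cubes through $v$ with disjoint direction sets, and an independent set $Q$ distributed as $S_{\varepsilon^3}$. With probability $1-o(1)$, one of these cubes lies in $Q\cup\{v\}$. Given this event, the first such cube is uniform and independent of $S$. Conditioning on all of $(S\cup Q)\setminus\{v\}$ can only lower the entropy further. Since $S\cup Q$ contains each point with probability at most $\alpha+\varepsilon^3$, (4) follows.

Given $C$, $S$ and the values of $f$ on $S$, let ν be the conditional law of $f|_C$. It is supported on $\mathcal C$. Let $a(\nu)$ be the average entropy of its $2^d$ marginals, and put $b(\nu)=a(\nu)-2^{-d}H(\nu)\ge0$. Then

$$\mathbb E\,a(\nu)=(1-\alpha)e(\alpha)\ge h-2\varepsilon .$$

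The entropy $H(\nu)$ is at least the sum of the entropies of the single values given all the others. Points of $S$ contribute zero both to this sum and to $a(\nu)$. Thus (4) gives $\mathbb E\,b(\nu)\le2\varepsilon^2$.

It follows that some ν satisfies $a(\nu)-b(\nu)/\varepsilon\ge h-4\varepsilon$. Let $\varepsilon\to0$ and take a limit point of these laws. It has $b=0$ and $a\ge h$. It is therefore a product distribution supported on $\mathcal C$, with at least $h2^d$ non-constant marginals. Its support is the set of completions of the required template. □

For a template with free set $F$ and a subcube $C$, define

$$Z(C)=\{x\in C:\ \text{some polynomial of degree}\le t\text{ is integral on }F\cap C\text{ but not at }x\}.$$

These are the points at which a congruence, like the one in Theorem 2, can be shielded from the free values. Clearly $Z(C)\cap F=\emptyset$, and

$$Z(C)\cap C'\subseteq Z(C')\quad\text{for every subcube }C'\subseteq C. \tag{5}$$

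**Proposition 2.** *For all $n$ and $\eta>0$ there is $D\geq n$ with the following property. For every template on a $D$-cube $C$, there are a partition of $C$ into $n$-cubes and a set $Y\subseteq Z(C)$ such that $\mu_C(Z(C)\setminus Y)\le\eta$, and $Y$ is a union of layers within each part.*

*Proof.* Consider the polynomials of degree at most $t$ that are integral on $F$, with their coefficients taken modulo 1. They form a compact group. If $x\in Z(C)$ and $P$ is chosen by Haar measure, then $P(x)$ is uniform on a non-trivial closed subgroup of $\mathbb R/\mathbb Z$. In particular, $\langle P(x)\rangle\ge1/4$ with probability at least $1/4$.

Fix $r$ with $(3/4)^r\le\eta$. By averaging, there are $P_1,\dots,P_r$ in the group such that $\max_l\langle P_l(x)\rangle\ge1/4$ for all but $\eta|C|$ points of $Z(C)$. Regard $\Pi=(P_1,\dots,P_r)$ as a single polynomial with coefficients in $(\mathbb R/\mathbb Z)^r$, equipped with the maximum metric.

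We prove the following claim by downward induction on $j=t+1,\dots,1$. For all $m$ and $\delta>0$, if $D$ is large in terms of $m,\delta,r,t$, then $C$ has a partition into $m$-cubes on each of which any two coefficients of Π of the same degree, at least $j$, differ by at most δ.

The case $j=t+1$ is trivial. For the inductive step, divide $(\mathbb R/\mathbb Z)^r$ into finitely many colour classes of diameter at most $\delta/2$. By Ramsey's theorem there is $m_1$ such that every colouring of the $j$-subsets of an $m_1$-set with these colours has a monochromatic $m$-set. Apply the claim for $j+1$ with parameters $m_1$ and $\delta2^{-m_1-1}$.

In each resulting part, colour each $j$-set $T$ of directions by its coefficient $a_T$. Keep a monochromatic set of $m$ directions, and fix the other directions in all possible ways. If $A$ is the set of directions fixed to 1, the new coefficient of $T$ is

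$$a_T+\sum_{\emptyset\ne S\subseteq A}a_{T\cup S}.$$

For two sets of equal size at least $j$, the first terms differ by at most $\delta/2$, and so do the sums. This proves the claim.

Take $j=1$, $m=n$ and $\delta=2^{-n}/5$. On each layer of each part, Π then varies by at most $1/5$. Let $Y$ be the union of those layers that contain a point with $\max_l\langle P_l(x)\rangle\ge1/4$. Then Π is non-zero throughout $Y$, so $Y\subseteq Z(C)$. By the choice of Π, it misses at most $\eta|C|$ points of $Z(C)$. □

On passing to a subcube, new polynomials may appear and enlarge $Z$. The next statement finds a scale at which this effect is negligible.

**Proposition 3.** *Let $0<\eta<1$, an integer $d_0$ and a function $D(d)\ge d$ be given. There are $d\ge d_0$ and an admissible template on a $D(d)$-cube $C$ with $\mu_C(F)\ge h-\eta$ such that, for every partition of $C$ into $d$-cubes, a uniformly chosen part $c$ satisfies*

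$$\mathbb E\,\mu_c\big(Z(c)\setminus Z(C)\big)+\operatorname{Var}\mu_c(F)\le\eta. \tag{6}$$

*Proof.* Put $\Phi(C)=\mu_C(Z(C))+\mu_C(F)^2\in[0,2]$. By (5), the left-hand side of (6) equals $\mathbb E\,\Phi(c)-\Phi(C)$.

Let $d_{j+1}=D(d_j)$ and $J\ge4/\eta^2$. Start with the template of dimension $d_J$ from Proposition 1. For $j=J,\dots,1$, partition each current $d_j$-cube $C$ into $d_{j-1}$-cubes so that the gain $\gamma(C)=\mathbb E\,\Phi(c)-\Phi(C)$ is as large as possible.

The gains are non-negative, and their averages over the $J$ stages sum to at most 2. At some stage the average gain is therefore at most $2/J$, while the average of $\mu_C(F)$ is at least $h$. Some cube of that stage satisfies

$$\mu_C(F)-2\gamma(C)/\eta\ge h-\eta .$$

This implies both $\mu_C(F)\ge h-\eta$ and $\gamma(C)\le\eta$. □

### 3.4 The upper bound

Now let $\mathcal C$ be the class of recursive τ-low functions, with $\tau\ge2$. Put $t=\tau-1$ and $\kappa=9^{-t-1}$.

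**Definition 3.** *A subcube $c$ with direction $i$ is $i$-spanned if every polynomial of degree at most $t$ that does not involve $x_i$ and is integral on $F\cap c$ is integral on all of $c$.*

Two opposing statements are proved. A subcube with a large free set and a nearly layered set $Z$ is spanned. In an admissible template, however, a fixed fraction of subcubes is not spanned.

**Proposition 4.** *For every $\varepsilon>0$ there are $\delta>0$ and $d_0$ with the following property. Let $c$ have dimension $d\ge d_0$, and let $Y\subseteq Z(c)$ be a union of layers of $c$. If*

$$\mu_c(F)\ge1-\frac2\tau+\varepsilon\quad\text{and}\quad\mu_c(Z(c)\setminus Y)\le\delta,$$

*then $c$ is $i$-spanned for each of its directions $i$.*

*Proof.* Suppose that a polynomial $P$, written in the directions of $c$, violates Definition 3. Let $T$ be a maximal set whose coefficient is not an integer. By (2), every subcube of $c$ with direction set $T$ contains a point where $P$ is not integral.

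Choose a set $T'\supseteq T\cup\{i\}$ of τ directions. Since $P$ does not involve $x_i$, every subcube of $c$ with direction set $T'$ contains two adjacent points of $Z(c)$. At most a fraction $2^\tau\delta$ of these subcubes meet $Z(c)\setminus Y$.

Identify $Y$ with its set of weights in $c$. Call an integer $w$ *good* if $\{w,\dots,w+\tau\}$ contains two consecutive elements of $Y$. Let $W$ be binomial with parameters $d-\tau$ and $1/2$. The preceding paragraph shows that $W$ is good with probability at least $1-2^\tau\delta$.

If both $w$ and $w+1$ are good, then $\{w+1,\dots,w+\tau\}$ contains at least two elements of $Y$. Indeed, either it contains a consecutive pair, or both of its distinct endpoints belong to $Y$.

For $0\le l\le\tau$, the total variation distance between $W+l$ and the weight of a uniform point of $c$ tends to zero as $d\to\infty$. Therefore, uniformly in $Y$,

$$\tau\,\mu_c(Y)+o(1)=\sum_{l=1}^\tau\Pr\{W+l\in Y\}\ge2(1-2^{\tau+1}\delta)-o(1).$$

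For $\delta=2^{-\tau-2}\varepsilon$ and large $d$, this gives $\mu_c(Y)>2/\tau-\varepsilon$. That contradicts $Y\cap F=\emptyset$. □

**Proposition 5.** *For every $d$ and all sufficiently large $n$, each admissible template on $\{0,1\}^n$ has a direction $i$ with the following property. In every partition into $d$-cubes that have $i$ as a direction, at least a fraction κ of the parts are not $i$-spanned.*

*Proof.* Let $\bar f$ be the template with $*$ replaced by $1/2$. By Parseval's theorem, some $i$ satisfies

$$\sum_{U\ni i,\ |U|\le\tau}\widehat{\bar f}(U)^2\le\frac\tau n .$$

Let $\mathcal P$ be the space of polynomials of degree at most $t$ that do not involve $x_i$, and put $s(x)=2x_i-1$. With norms taken under the uniform distribution,

$$|\mathbb E[\bar fsP]|\le\sqrt{\tau/n}\,\|P\|_2\qquad(P\in\mathcal P). \tag{7}$$

Assume that, in some partition, the union $G$ of the $i$-spanned parts has density greater than $1-\kappa$. We construct a completion that is not τ-low.

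*Step 1: the free points control $G$.* Let $c$ be an $i$-spanned part. For $x\in c$, let $v(x)$ be the integer vector of all monomials of degree at most $t$ in the directions of $c$ other than $i$.

Each $v(x)$ lies in the group generated by the vectors $v(z)$ with $z\in F\cap c$. Otherwise some homomorphism from the integer lattice to $\mathbb R/\mathbb Z$ would vanish on that group but not at $v(x)$, and its coefficients would give a polynomial violating Definition 3.

There are only finitely many subsets of a $d$-cube, so these integer representations can be chosen with coefficients bounded in terms of $d$ and $t$. Apply the triangle inequality and sum over the parts. This gives a constant $K=K(d,t)$ such that, for all $P\in\mathcal P$,

$$\mathbb E[|P|1_G]\le K\,\mathbb E[|P|1_F],\qquad \mathbb E[\langle P\rangle1_G]\le K\,\mathbb E[\langle P\rangle1_F]. \tag{8}$$

Every spanned part contains a free point, so $|F|\ge2^{n-d-1}$.

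*Step 2: cancellation in expectation.* Bonami's inequality states that $\|P\|_4\le3^{t/2}\|P\|_2$ for polynomials of degree at most $t$ [14, Section 9.1]. With Hölder's inequality, it gives $\mathbb E|P|\ge3^{-t}\|P\|_2$. By the Cauchy–Schwarz inequality, the complement of $G$ contributes at most $\sqrt\kappa\,\|P\|_2$ to this expectation. Hence (8) yields

$$\mathbb E[|P|1_F]\ge\frac{3^{-t-1}}{K}\,\|P\|_2. \tag{9}$$

For large $n$, (7) and (9) imply $|\mathbb E[\bar fsP]|\le\frac14\mathbb E[|P|1_F]$ on $\mathcal P$. By the Hahn–Banach theorem there is a function $r$, supported on $F$ and with $|r|\le1/4$, such that $\mathbb E[rP]=\mathbb E[\bar fsP]$ on $\mathcal P$.

Put $\rho=\bar f-sr$. It agrees with the template outside $F$, lies in $[1/4,3/4]$ on $F$, and satisfies $\mathbb E[\rho sP]=0$ on $\mathcal P$.

Choose a completion $f$ with independent values and $\Pr\{f(x)=1\}=\rho(x)$. For each of the $N\le n^t$ monomials $x^T\in\mathcal P$, define the integer

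$$M_T=\sum_xf(x)s(x)x^T=\sum_{x\in F}(f(x)-\rho(x))s(x)x^T .$$

*Step 3: exact cancellation.* For $\theta\in[-\frac12,\frac12]^N$, write $P_\theta=\sum_T\theta_Tx^T$ and $|\theta|=\max_T|\theta_T|$. Let $\psi(\theta)=\mathbb E\exp(2\pi\sqrt{-1}\,\theta\cdot M)$. Then

$$\Pr\{M=0\}=\int\psi(\theta)\,d\theta .$$

By independence,

$$|\psi(\theta)|=\prod_{x\in F}\Big(1-4\rho(x)(1-\rho(x))\sin^2\pi P_\theta(x)\Big)^{1/2}\le\exp\Big(-\sum_{x\in F}\langle P_\theta(x)\rangle^2\Big).$$

Choose $T$ maximizing $(2N)^{|T|}|\theta_T|$. Then $|\theta_T|\ge(2N)^{-t}|\theta|$ and $\sum_{S\supsetneq T}|\theta_S|\le|\theta_T|/2$. The alternating sum (2) thus has absolute value between $|\theta_T|/2$ and $3/4$. So $\langle P_\theta\rangle$ sums to at least $|\theta_T|/2$ on every subcube with direction set $T$.

At least half of these subcubes lie in $G$, because $2^t\kappa\le1/2$. Consequently

$$\mathbb E[\langle P_\theta\rangle1_G]\ge2^{-t-2}(2N)^{-t}|\theta| .$$

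By (8) and the Cauchy–Schwarz inequality, there is $A=A(d,t)$ such that

$$|\psi(\theta)|\le\exp(-2^nn^{-A}|\theta|^2). \tag{10}$$

If $|\theta|\le2^{-2n/5}$, then $|P_\theta|\le N2^{-2n/5}$ everywhere. Expanding each factor of ψ gives

$$\psi(\theta)=\exp\Big(-2\pi^2\sum_{x\in F}\rho(x)(1-\rho(x))P_\theta(x)^2+O(N^32^{-n/5})\Big).$$

For large $n$, the real part of ψ is therefore positive on this region, and it is at least $1/2$ when $|\theta|\le2^{-n}$. Using (10) on the remaining region,

$$\Pr\{M=0\}\ge2^{-nN}-\exp(-2^{n/5}n^{-A})\ge2^{-nN-1}.$$

At least $|F|/2$ edges in direction $i$ have a free endpoint. Hence the probability that $f$ does not depend on $x_i$ is at most $(3/4)^{|F|/2}$. For large $n$ this is less than $2^{-nN-1}$. Some completion therefore depends on $x_i$ and has $M=0$. By (3) it is not τ-low, which contradicts admissibility. □

**Theorem 3.** *For every $\tau\ge2$, $h_\tau\le1-2/\tau$. In particular, there are only $2^{o(2^k)}$ recursive 2-low functions on $k$ variables.*

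*Proof.* Suppose that $h_\tau\ge1-2/\tau+3\varepsilon$ with $\varepsilon>0$. Take δ and $d_0$ from Proposition 4, and choose $0<\eta\le\varepsilon$ such that

$$2\eta/\delta+\eta/\varepsilon^2<\kappa .$$

For each $d$, choose $n(d)\geq d$ as in Proposition 5. Then choose $D(d)$ from Proposition 2, applied with $n(d)$ and η. Proposition 3 supplies a value $d\ge d_0$ and an admissible template on a $D(d)$-cube $C$.

Apply Proposition 2 to $C$, obtaining a partition into $n(d)$-cubes and a set $Y$. Split each part into $d$-cubes having the direction given by Proposition 5 for that part. At least a fraction κ of the resulting cubes $c$ are not spanned in their chosen direction.

On the other hand, each $Y\cap c$ is a union of layers of $c$, and it lies in $Z(c)$ by (5). By (6) and Proposition 2,

$$\mathbb E\,\mu_c(Z(c)\setminus Y)\le2\eta,\qquad \operatorname{Var}\mu_c(F)\le\eta,\qquad \mathbb E\,\mu_c(F)\ge1-\frac2\tau+2\varepsilon .$$

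By the inequalities of Markov and Chebyshev, the hypotheses of Proposition 4 fail for at most a fraction $2\eta/\delta+\eta/\varepsilon^2<\kappa$ of these cubes. This is a contradiction. □

### 3.5 A weaker hypothesis

The IDENTIFY procedure of [2] only has to return one essential variable per call. With exact coefficients, it works on every restriction of $f$ precisely when no non-constant restriction is correlation immune of order τ. Let $h'_\tau$ be the entropy of this larger class. It obeys a law of the same order.

**Theorem 4.** *For every $\tau\ge1$, $h_\tau\le h'_\tau\le1-1/(\tau+1)$.*

*Proof.* The first inequality follows from the inclusion of the classes. For the second, apply Section 3.3 to the larger class, with $t=\tau$ and $\kappa=9^{-t-1}$. Call a subcube $c$ *spanned* if $Z(c)=\emptyset$.

Proposition 4 holds for this notion with $1/(\tau+1)$ in place of $2/\tau$. Indeed, if $Z(c)\ne\emptyset$, then (2) gives a set of τ directions such that every subcube of $c$ with these directions meets $Z(c)$. So $\{W,\dots,W+\tau\}$ meets $Y$ with probability at least $1-2^\tau\delta$, and $(\tau+1)\mu_c(Y)\ge1-2^\tau\delta-o(1)$.

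In place of Proposition 5, we show that for every $d$ there is $n$ such that each admissible template of dimension $n$ has a partition into $d$-cubes of which at least a fraction $\kappa/2$ are not spanned.

For a subcube $B$, let $\omega(B)$ be the sum of the squared Fourier coefficients of $\bar f|_B$ of orders 1 to τ. Choose $\xi>0$ small and $m_0\ge4\tau$ large in terms of $d$ and τ. Put $n=2^Jm_0$ with $J\ge4^\tau/\xi$.

In each of $J$ rounds, fix a random half of the remaining directions to uniform values. The mean of $\bar f$ on the current subcube $B$ is a martingale in $[0,1]$. A given set of at most τ directions lies in the half being fixed with probability at least $4^{-\tau}$. The next increment therefore has conditional variance at least $4^{-\tau}\omega(B)$. Since the variances sum to at most 1, some round has $\mathbb E\,\omega(B)\le\xi$. Thus there is a partition into cubes $B$ of a common dimension $m\ge m_0$, at least half of which satisfy $\omega(B)\le2\xi$.

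Split every $B$ into $d$-cubes. Suppose that $\omega(B)\le 2\xi$ and that more than a fraction $1-\kappa$ of the parts of $B$ are spanned. Let $a$ be a multiple of $2^{\tau-m}$ nearest to the mean of $\bar f$ on $B$. For all polynomials of degree at most τ on $B$,

$$|\mathbb E[(\bar f-a)P]|\le(\sqrt{2\xi}+2^{\tau-m})\|P\|_2 .$$

Use this in place of (7), and let $\mathcal P$ consist of all these polynomials. Inequalities (8) and (9) hold as before. For sufficiently small ξ and large $m_0$, Step 2 gives $\rho=\bar f-r$ with $\mathbb E[(\rho-a)P]=0$ on $\mathcal P$. The numbers

$$M_T=\sum_x(f(x)-a)x^T=\sum_{x\in F\cap B}(f(x)-\rho(x))x^T$$

are integers, by the choice of $a$. Step 3 gives $\Pr\{M=0\}\ge2^{-mN-1}$, where now $N\le(m+1)^\tau$. This exceeds the probability that $f$ is constant on $B$, which is at most $2(3/4)^{|F\cap B|}$. Some completion is therefore non-constant and correlation immune of order τ on $B$, contradicting admissibility.

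The proof of Theorem 3 now applies with these two replacements and with $\kappa/2$ in place of κ. □

## 4 Conclusion

Recursive lowness is a strong structural assumption for the smallest orders. It is equivalent to unateness for τ = 1, and it still forces zero entropy for τ = 2. From τ = 5 on, it can be enforced by a congruence that leaves a constant fraction of the truth table arbitrary. As τ grows,

$$\frac2\tau\le1-h_\tau\le\frac{4+o(1)}\tau .$$

The results determine the order of this loss, but not its leading constant. They also leave open whether $h_3$ and $h_4$ are positive. Finally, the upper bound uses Ramsey's theorem repeatedly, so it gives no useful estimate for the small in-degrees found in regulatory networks. Theorem 1 and the construction in Theorem 2 hold for every number of variables.
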